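# A Short Proof of Learning by Transference on Growing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) can be trained on a sequence of increasingly large graphs drawn from a graphon. The main theorem of Cerviño, Ruiz and Ribeiro states that this procedure reaches an approximate stationary point of the limiting graphon neural network (WNN) in $\mathcal O(1/\epsilon^2)$ steps, provided that the gradient error satisfies a condition at every step. We give a short proof that needs no transferability theorem and no perturbation theory for eigenvectors. We show that: (i) the GNN and WNN gradients differ by $\mathcal O(n^{-1/2})$ on $n$ nodes, uniformly in the coefficients, and (ii) the iteration bound then follows by counting descent steps along each run. The argument removes the bias term from the conclusion and shows that the condition on the gradient error is unnecessary when the graphs grow.

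## I. Introduction

Graph neural networks alternate graph convolutions with pointwise nonlinearities. The same coefficients define a network on every graph, while the cost of a training step increases with the number of nodes. This suggests taking the early steps on small graphs and enlarging the graph as training proceeds.

Cerviño, Ruiz and Ribeiro [1] proposed this method, called learning by transference, and analyzed it for graphs sampled from a graphon. Their first theorem bounds the expected distance between the graph and graphon gradients by $\gamma c+\mathcal O(\sqrt{\log n/n})$, where $c$ is a spectral threshold and $\gamma$ depends on the architecture. Their main theorem states that the norm of the graphon gradient falls to $\gamma c+\epsilon$ in $\mathcal O(1/\epsilon^2)$ steps, if until then it exceeds the expected gradient error by $\epsilon$. The analysis uses two propositions and six lemmas. It imports a transferability theorem [3], which rests on splitting the spectrum at $c$ and perturbing eigenvectors, and a concentration theorem for random graph spectra.

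In this paper we prove both results from three short lemmas and Hoeffding's inequality. Two observations suffice. First, the gradient is assembled from graphon shifts and pointwise operations, each of which preserves bounded Lipschitz dependence on the shift operator. One induction therefore handles the features, their derivatives and the loss together (Theorem 1). Second, after $\mathcal O(1/\epsilon^2)$ steps the graph is large enough that each further step, taken while the gradient norm exceeds $\epsilon$, lowers the risk by a multiple of $\epsilon^2$. Since the risk is bounded, the earlier steps need no analysis (Theorem 2).

**Theorem** (Learning by transference, informal). *Train a GNN by gradient descent on graphs sampled from a Lipschitz graphon, adding at least one node per epoch. Under smoothness assumptions, there are a constant $C'$ and an integrable random variable $N$ such that, with probability one, for every $\epsilon>0$ the gradient of the graphon risk has norm at most $\epsilon$ at some step $k\le N+C'/\epsilon^2$.*

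The proof also avoids a gap in the original argument. The hypothesis of [1] controls the first moment of the gradient error, but the end of the proof of [1, Lemma 1] uses it to control the second moment. Our argument works along each run and needs neither. For schedules in which the graphs do not grow, we add a short argument that uses only the first moment.

### A. Related Work

The follow-up paper [2] treats randomly placed nodes and refers to [1] for its proofs. Transferability bounds for GNN outputs that do not involve eigenvalue gaps appear in [4], [5]. Levin et al. [6] formulate transferability as a continuity property preserved by composition.

The closest precedent for our gradient estimate is the work of Krishnagopal and Ruiz [7], who prove convergence of graph neural tangent kernels by induction in place of spectral analysis. Lipschitz dependence of the gradient on a finite graph operator is used in [8], and convergence of parameter gradients for graph neural differential equations is proved in [9]. Lemma 2 below is a compact version of this line of reasoning.

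The other tools are classical. Lemma 3 is the usual net argument [10, Sec. 4.4], and the descent inequality is standard for biased gradients [11]. Improving the accuracy of the gradient during a run is familiar from growing batch methods [12], and exponential drift arguments for hitting times are developed in [13]. Our contribution is the resulting short proof of the theorem of [1], with fewer hypotheses and a sharper conclusion.

## II. Preliminary Definitions

We write $\|\cdot\|$ for the Euclidean norm of vectors and coefficient tensors, the $L^2([0,1])$ norm of signals, and the operator norm of matrices and operators. A function is *normalized Lipschitz* if $|f(u)-f(v)|\le\sum_i|u_i-v_i|$.

### A. Graphons

A graphon is a symmetric measurable function $U:[0,1]^2\to[0,1]$. Its shift operator is

$$T_UZ(v)=\int_0^1U(u,v)Z(u)\,du .$$

This operator is self-adjoint. Since $|T_UZ(v)|\le\int_0^1|Z|$, it has norm at most one on both $L^2$ and $L^\infty$.

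### B. Graphon Neural Networks

Fix $L$ layers, $K$ filter taps, and widths $F_0=F_L=1$ and $F_l=F$ for $0<l<L$. Given coefficients $\mathcal H=(h^{fg}_{lt})$ and an input $X_0^1=X$, the features of layer $l$ are

$$X_l^f=\rho(Z_l^f),\qquad Z_l^f=\sum_{g=1}^{F_{l-1}}\sum_{t=0}^{K-1}h^{fg}_{lt}\,T_U^tX_{l-1}^g,\qquad 1\le f\le F_l. \tag{1}$$

The output of the WNN is $\Phi(X;\mathcal H,U)=X_L^1$. The polynomials $h_l^{fg}(\lambda)=\sum_th_{lt}^{fg}\lambda^t$ are its filters.

### C. Graph Neural Networks

Let $u_i=(i-1)/n$. A graph sampled from a graphon $W$ has adjacency entries $a_{ij}=a_{ji}\sim\mathrm{Bernoulli}(W(u_i,u_j))$, independent for $i\le j$. Its GNN is obtained from (1) by using the matrix $S_n=[a_{ij}]/n$ as the shift and the vector $(X(u_i))_i$ as the input.

Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of length $1/n$. Set $W_n=a_{ij}$ on $I_i\times I_j$, and for a data signal $X$ set $X_n=X(u_i)$ on $I_i$. Then $T_{W_n}$ acts on step functions as $S_n$ acts on vectors. We can therefore identify the GNN with $\Phi(X_n;\mathcal H,W_n)$.

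## III. Graphon Empirical Learning

### A. Graphon Empirical Risk Minimization

For a loss $\ell:\mathbb R^2\to[0,\infty)$, let

$$J(\mathcal H,U,X,Y)=\int_0^1\ell\big(Y(u),\Phi(X;\mathcal H,U)(u)\big)\,du .$$

On a graph this is the loss averaged over the nodes. A finite dataset $\mathcal D$ of signal pairs defines the graphon and graph risks

$$R(\mathcal H)=\frac1{|\mathcal D|}\sum_{(X,Y)\in\mathcal D}J(\mathcal H,W,X,Y),\qquad R_n(\mathcal H)=\frac1{|\mathcal D|}\sum_{(X,Y)\in\mathcal D}J(\mathcal H,W_n,X_n,Y_n).$$

All gradients are taken with respect to $\mathcal H$. As in [1, Theorem 2], step $k$ uses a graph with $n_k$ nodes and computes

$$\mathcal H_{k+1}=\mathcal H_k-\eta\nabla R_{n_k}(\mathcal H_k). \tag{2}$$

### B. Gradient Approximation

We use the first four assumptions of [1].

**AS1.** $W$ and all data signals are normalized Lipschitz, and the inputs satisfy $\|X\|\le1$.

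**AS2.** The coefficients, including all iterates, lie in the set $\mathcal C$ of tensors whose filters are normalized Lipschitz and satisfy $|h(\lambda)|<1$ on $[-1,1]$.

**AS3.** $\rho$ and $\rho'$ are normalized Lipschitz, and $\rho(0)=0$.

**AS4.** $\ell(y,z)$ and $\ell'=\partial\ell/\partial z$ are normalized Lipschitz, and $\ell(y,y)=0$.

The set $\mathcal C$ is convex. It is also bounded, because all norms on polynomials of degree less than $K$ are equivalent. Let $M$ bound the absolute values of the finitely many data signals.

**Theorem 1.** *Under AS1–AS4 there is a constant $C$, depending only on $L,F,K,M$, such that for every $n\ge1$*

$$\sup_{\mathcal H\in\mathcal C}\ \max_{(X,Y)\in\mathcal D}\big\|\nabla J(\mathcal H,W_n,X_n,Y_n)-\nabla J(\mathcal H,W,X,Y)\big\|\le\frac C{\sqrt n} \tag{3}$$

*with probability at least $1-e^{-n}$. The expectation of the left side is also at most $C/\sqrt n$.*

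The proof is in Appendix A. This contains [1, Theorem 1], without the term $\gamma c$ or the logarithm. Averaging (3) over $\mathcal D$ gives the same bound for $\|\nabla R_n-\nabla R\|$. Because the bound is uniform in $\mathcal H$, it also applies to iterates that depend on the sampled graph.

**Remark 1** (Assumptions). We have written the assumptions in the form in which [1] uses them. The proof of its Lemma 2 takes the normalization of $X$ to be part of AS1, and its convergence proof applies that lemma, and hence AS2, at every iterate. Its fifth assumption, a lower bound on $n$, is not needed here.

## IV. Training on Growing Graphs

The training procedure enlarges the graph after each epoch. We allow any epoch length $m\ge1$; in [1], $m=|\mathcal D|$.

> **Algorithm 1** (Learning by transference [1]). Choose $\mathcal H_0$ and a size $n=n_0\ge1$. In each epoch:
> 1. Draw a new graph on $n$ nodes from $W$.
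> 2. Take $m$ steps of the form (2) on this graph.
> 3. Increase $n$ by a positive integer, which may depend on the run so far.

### A. Algorithm Convergence

Denote the size of the graphon gradient, the gradient error, and the stopping time by

$$G_k=\|\nabla R(\mathcal H_k)\|,\qquad\Delta_k=\|\nabla R_{n_k}(\mathcal H_k)-\nabla R(\mathcal H_k)\|,\qquad k^*(\delta)=\inf\{k\ge0:G_k\le\delta\}.$$

Let $A>0$ be any Lipschitz constant of $\nabla R$ on $\mathcal C$. One exists by Lemma 2 in Appendix A. The last assumption of [1] serves only to give it an explicit value.

**AS6.** For each input, the maps $\mathcal H\mapsto\Phi(X;\mathcal H,W)$ and $\mathcal H\mapsto\nabla\Phi(X;\mathcal H,W)$ are Lipschitz on $\mathcal C$ with constants $A_\Phi$ and $A_{\nabla\Phi}$. The norms are Euclidean and $L^2$, as in the descent argument of [1].

The next lemma is proved in Appendix B.

**Lemma 1.** *Under AS1–AS4, we have $0\le R\le B:=M+F^{L-1}$ on $\mathcal C$. If $0<\eta\le1/A$, every step satisfies*

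$$R(\mathcal H_k)-R(\mathcal H_{k+1})\ge\frac\eta2\big(G_k^2-\Delta_k^2\big). \tag{4}$$

*Under AS6 one may take $A=A_{\nabla\Phi}+A_\Phi F^L\sqrt{LK}$.*

Let $(\mathcal F_k)$ be a filtration to which the iterates are adapted, let $c\in(0,1]$, and put $\gamma=12\sqrt{KF^{L-1}}L^2F^{2L-2}$. In this notation, [1, Theorem 2] asserts that Algorithm 1 satisfies $\mathbb E\,k^*(\gamma c+\epsilon)=\mathcal O(1/\epsilon^2)$, provided that

$$\mathbb E[\Delta_k\mid\mathcal F_k]+\epsilon<G_k\qquad\text{whenever }k<k^*(\gamma c+\epsilon). \tag{5}$$

Since $k^*(\gamma c+\epsilon)\le k^*(\epsilon)$, part (a) below proves this without using (5). Part (b) shows that (5) still gives the conclusion if the graphs are not required to grow.

**Theorem 2.** *Assume AS1–AS4 and let $0<\eta\le1/A$.*

*(a) For Algorithm 1 there is a random variable $N\ge0$, with $\mathbb EN\le m$ and $\mathbb P(N>0)\le2e^{-n_0}$, such that almost surely*

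$$k^*(\epsilon)\le N+\frac{2mC^2+4B/\eta}{\epsilon^2}\qquad\text{for all }\epsilon>0. \tag{6}$$

*(b) For the iteration (2) with arbitrary graph sizes, condition (5) implies*

$$\mathbb E\,k^*(\gamma c+\epsilon)\le\frac{\gamma c}{4\epsilon}\exp\Big(\frac{4B}{\eta\gamma^2c^2}\Big).$$

*Proof of (a).* Call epoch $i\ge0$ bad if its graph violates (3). That graph has at least $n_0+i$ nodes. Applying Theorem 1 conditionally on the past, the epoch is bad with probability at most $e^{-n_0-i}$. Let $N$ be the supremum of $m(i+1)$ over the bad epochs, or zero if there are none. Then

$$\mathbb EN\le m\sum_{i\ge0}(i+1)e^{-n_0-i}\le m,\qquad\mathbb P(N>0)\le\sum_{i\ge0}e^{-n_0-i}\le2e^{-n_0}.$$

Fix a run with $N<\infty$ and set $k_0=\max\{N,\lfloor2mC^2/\epsilon^2\rfloor\}$. Since $n_k\ge1+\lfloor k/m\rfloor\ge(k+1)/m$, every $k\ge k_0$ satisfies

$$\Delta_k^2\le\frac{mC^2}{k+1}\le\frac{\epsilon^2}2 .$$

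By (4), each step with $k_0\le k<k^*(\epsilon)$ lowers $R$ by at least $\eta\epsilon^2/4$. These steps are consecutive and $0\le R\le B$, so there are at most $4B/(\eta\epsilon^2)$ of them. This proves (6). ∎

*Proof of (b).* Exponentiating the risk turns (4) into a bound that is linear in the error. We use the inequality

$$e^{(a^2-r^2)/2}\ge1+a(a-r)\qquad(a\ge2,\ r\ge0). \tag{7}$$

To check it, let $\psi(r)$ be the left side minus the right side. On $[1,\infty)$ the function $\psi$ is convex with $\psi(a)=\psi'(a)=0$, so it is nonnegative. On $[0,1]$ it is concave, with $\psi(1)\ge0$ and $\psi(0)\ge a^4/8-a^2/2\ge0$.

Put $\sigma=\gamma c/2$, $\tau=k^*(\gamma c+\epsilon)$ and $V_k=\exp(-R(\mathcal H_k)/(\eta\sigma^2))$. Then $v\le V_k\le1$, where $v=\exp(-B/(\eta\sigma^2))$. On the event $\{k<\tau\}\in\mathcal F_k$, take $a=G_k/\sigma\ge2$ and $r=\Delta_k/\sigma$. Inequalities (4) and (7) give $V_{k+1}-V_k\ge V_k\,a(a-r)$, so (5) yields

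$$\mathbb E[V_{k+1}-V_k\mid\mathcal F_k]\ge2v\epsilon/\sigma .$$

Multiply by the indicator of $\{k<\tau\}$, sum over $k<s$, and take expectations. The sum telescopes, giving $1\ge(2v\epsilon/\sigma)\,\mathbb E\min\{s,\tau\}$. Let $s\to\infty$. ∎

Both bounds are $\mathcal O(1/\epsilon^2)$ as $\epsilon\to0$. The constant in (b) depends on $c$, and the constant in (a) does not. We have not optimized the dependence of $C$ on the architecture. Two details of the statement in [1] need comment.

**Remark 2** (Step size). The step size in [1] is below the reciprocal of $A_{\nabla\Phi}+A_\Phi F^{2L}\sqrt K$, which [1, Lemma 6] presents as a Lipschitz constant of the gradient. Theorem 2 applies whenever this number is such a constant. By Lemma 1 it always is when $F\ge2$ or $L=1$, since then $\sqrt L\le F^L$.

For $F=1<L$ the formula rests on an undercount of the parameters and can fail. Take $K=1$, $\rho(z)=z$, $X=1$, $Y=0$, and the Huber loss, which equals $(y-z)^2/2$ for $|y-z|\le1$. Then $\Phi=h_1\cdots h_L$, so AS6 holds with $A_\Phi=\sqrt L$ and $A_{\nabla\Phi}=L-1$. As all $h_l\to1$, the largest eigenvalue of the Hessian of $R=\Phi^2/2$ tends to $2L-1>L-1+\sqrt L$. For $F=1<L$ we therefore use the corrected value in Lemma 1, and make no claim for the uncorrected one.

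**Remark 3** (Stopping criterion). We measure convergence by $\|\nabla R\|$, in agreement with the first order stationarity claimed in the conclusions of [1]. The stopping time displayed in that paper averages over $\mathcal D$ outside the norm. The two agree for the single pair $(X,Y)$ with which its proof works.

For several pairs the average has to be inside. With $L=K=1$, $\rho(z)=z$, the Huber loss and the constant pairs $(1,1)$ and $(1,-1)$, there is no gradient error and (2) fixes $\mathcal H=0$. Yet both individual gradients there have norm one.

The pseudocode in [1] also displays single-sample steps, although its theorem specifies (2). Part (b) covers such steps as well, with $\Delta_k$ the error of the direction used, because (4) holds for any direction.

## V. Conclusions

The convergence of learning by transference follows from the Lipschitz dependence of the gradient on the shift operator, a net estimate for the sampled graph, and a count of descent steps. Spectral thresholds and eigenvalue margins play no role. For polynomial filters there is no nontransferable part of the gradient, and one added node per epoch is enough to reach an $\epsilon$-stationary point of the graphon risk in $\mathcal O(1/\epsilon^2)$ steps.

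## Appendix A: Proof of Theorem 1

Let $\Theta$ be the set of tuples $\theta=(\mathcal H,U,X,Y)$ in which $\mathcal H\in\mathcal C$, $U$ is any graphon, and $X,Y$ are measurable with $|X|,|Y|\le M$. Define

$$d(\theta,\tilde\theta)=\|\mathcal H-\tilde{\mathcal H}\|+\|T_U-T_{\tilde U}\|+\|X-\tilde X\|+\|Y-\tilde Y\|.$$

**Lemma 2.** *Under AS3 and AS4 there is a constant $C_0=C_0(L,F,K,M)$ such that $\|\nabla J(\theta)-\nabla J(\tilde\theta)\|\le C_0\,d(\theta,\tilde\theta)$ on $\Theta$.*

*Proof.* Call a signal $Z=Z(\theta)$ *regular* if, for some constant $b$ and all $\theta,\tilde\theta\in\Theta$,

$$\|Z(\theta)\|_\infty\le b,\qquad\|Z(\theta)-Z(\tilde\theta)\|\le b\,d(\theta,\tilde\theta).$$

The signals $X$ and $Y$ are regular. So are constants and the coefficients of $\mathcal H$, viewed as constant signals. Two operations preserve regularity.

1. *Pointwise maps.* Let $Z_1,\dots,Z_p$ be regular and let $\varphi:\mathbb R^p\to\mathbb R$ be Lipschitz on bounded sets. The values of $(Z_1,\dots,Z_p)$ lie in a fixed box. On that box $\varphi$ is bounded and $|\varphi(z)-\varphi(\tilde z)|\le\Lambda\sum_i|z_i-\tilde z_i|$ for some $\Lambda$. Taking $L^2$ norms shows that $\varphi(Z_1,\dots,Z_p)$ is regular. This covers sums, products, $\rho$, $\rho'$ and $\ell'$.

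2. *Shifts.* If $Z$ is regular with constant $b$, then $\|T_UZ\|_\infty\le b$ and
$$\|T_UZ(\theta)-T_{\tilde U}Z(\tilde\theta)\|\le b\,\|T_U-T_{\tilde U}\|+\|Z(\theta)-Z(\tilde\theta)\|\le2b\,d(\theta,\tilde\theta).$$

Let $\partial$ be the derivative with respect to one coefficient. Then $\partial X_0^1=0$, and the chain rule gives

$$\partial X_l^f=\rho'(Z_l^f)\sum_{g,t}\Big[(\partial h_{lt}^{fg})\,T_U^tX_{l-1}^g+h_{lt}^{fg}\,T_U^t\,\partial X_{l-1}^g\Big], \tag{8}$$

$$\partial J=\int_0^1\ell'(Y,X_L^1)\,\partial X_L^1\,du, \tag{9}$$

where each $\partial h_{lt}^{fg}$ is $0$ or $1$. The derivatives exist in $L^\infty$, because $|\rho(z+s)-\rho(z)-\rho'(z)s|\le s^2/2$ uniformly in $z$, and likewise for $\ell$.

By (1) and (8), the integrand in (9) is built from regular signals by finitely many operations of the two kinds. It is therefore regular. Since $|\rho(z)|\le|z|$ and $|\rho'|,|\ell'|\le1$, its constant depends only on $L,F,K,M$. Finally, $|\int_0^1Z|\le\|Z\|$, so each of the finitely many partial derivatives $\partial J$ is Lipschitz with respect to $d$. ∎

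We use Hoeffding's inequality [14] in the following form. If $S$ is a sum of independent centered random variables with values in intervals of lengths $b_i$, then $\mathbb P(|S|>s)\le2\exp(-2s^2/\sum_ib_i^2)$ for $s>0$.

**Lemma 3.** *Under AS1, $\|T_{W_n}-T_W\|\le4/\sqrt n+2/n$ with probability at least $1-e^{-n}$.*

*Proof.* Let $Q_{ij}=a_{ij}-W(u_i,u_j)$. The kernel $W_n-W$ is the step kernel with values $Q_{ij}$ plus a kernel bounded in absolute value by $2/n$. The step kernel acts as $Q/n$ on step functions and vanishes on their orthogonal complement. Hence $\|T_{W_n}-T_W\|\le\|Q\|/n+2/n$.

Take a maximal $1/4$-separated subset $\mathcal N$ of the unit sphere in $\mathbb R^n$. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^n$. Every unit vector is within $1/4$ of a point of $\mathcal N$, and moving to that point changes $x^\top Qx$ by at most $\|Q\|/2$. Since $Q$ is symmetric, $\|Q\|\le2\max_{x\in\mathcal N}|x^\top Qx|$.

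For a unit vector $x$, the terms of

$$x^\top Qx=\sum_ix_i^2Q_{ii}+2\sum_{i<j}x_ix_jQ_{ij}$$

are independent and centered. The squared lengths of their ranges sum to at most $\sum_ix_i^4+4\sum_{i<j}x_i^2x_j^2\le2$. Hoeffding's inequality with $s=2\sqrt n$ and a union bound give

$$\mathbb P(\|Q\|>4\sqrt n)\le2\cdot9^ne^{-4n}\le e^{-n},$$

where the last step uses $18<e^3$. ∎

*Proof of Theorem 1.* By AS1, $\|X_n-X\|$ and $\|Y_n-Y\|$ are at most $1/n$. By Lemma 2, the left side of (3) is therefore at most $C_0(\|T_{W_n}-T_W\|+2/n)$. On the event of Lemma 3 this is at most $8C_0/\sqrt n$. It is always at most $3C_0$, because $|W_n-W|\le1$. Its expectation is thus at most $8C_0/\sqrt n+3C_0e^{-n}$, and $C=11C_0$ gives both claims. ∎

## Appendix B: Proof of Lemma 1

*Descent.* Let $p=\nabla R(\mathcal H_k)$ and write $\mathcal H_{k+1}=\mathcal H_k-\eta q$. The segment between the two iterates lies in $\mathcal C$. Integrating $\nabla R$ along it and using $A\eta\le1$ gives

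$$R(\mathcal H_k)-R(\mathcal H_{k+1})\ge\eta\langle p,q\rangle-\frac{A\eta^2}2\|q\|^2\ge\frac\eta2\big(\|p\|^2-\|q-p\|^2\big),$$

which is (4).

*The value of $B$.* Since $T_W$ is a self-adjoint contraction, each filter satisfies $\|h(T_W)\|\le\max_{[-1,1]}|h|\le1$. With $|\rho(z)|\le|z|$, induction in (1) gives $\|X_l^f\|\le F^{l-1}$ for $l\ge1$. By AS4, $0\le\ell(y,z)\le|y-z|$. Hence $0\le R\le M+F^{L-1}$.

*The value of $A$.* Differentiate with respect to a coefficient in layer $l_0$. The features of earlier layers have derivative zero. At layer $l_0$ at most one term of (8) survives, and its norm is at most $\|X_{l_0-1}^g\|\le F^{l_0-1}$. At each later layer, (8) applies $F$ filters to the previous derivatives, which multiplies the bound by at most $F$. Thus $\|\partial\Phi\|\le F^{L-1}$. There are at most $LKF^2$ coefficients, so $\|\nabla\Phi\|\le F^L\sqrt{LK}$.

Let $\Phi,J$ and $\tilde\Phi,\tilde J$ correspond to $\mathcal H$ and $\tilde{\mathcal H}$ for one data pair. By (9), AS4, the Cauchy–Schwarz inequality and AS6,

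$$\|\nabla J-\nabla\tilde J\|\le\|\nabla\Phi-\nabla\tilde\Phi\|+\|\Phi-\tilde\Phi\|\,\|\nabla\tilde\Phi\|\le\big(A_{\nabla\Phi}+A_\Phi F^L\sqrt{LK}\big)\|\mathcal H-\tilde{\mathcal H}\|.$$

Averaging over $\mathcal D$ finishes the proof. ∎
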